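\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\B}{\boldsymbol{B}}
\newcommand{\X}{\boldsymbol{X}_n}
\newcommand{\one}{\boldsymbol{1}}

\begin{document}

\noindent{\LARGE\bf A Short Proof of the Asymptotics of\\[1mm] Semiparametric Penalized Spline Regression}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
{\it
Yoshida and Naito corrected a parametric regression fit by a penalized spline and derived the pointwise bias, variance and limit distribution of the result. We give a short proof of these formulas that uses no earlier asymptotic theory of splines. The estimator is written as a weighted average, a geometric series controls the weights, and the triangle inequality controls the effect of the estimated parameter. Conditions that the original argument uses tacitly are stated, and two examples show that the theorem can fail without them.}
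\end{abstract}

{\small\noindent{\bf Keywords} Asymptotic theory; $B$-spline; Band matrix; Parametric model; Penalized spline; Semiparametric regression}

\section{Introduction}

A regression curve can be fitted by a parametric model, which is easy to read but may be wrong, or by a smoother, which is consistent but ignores what is known about the curve. The two can also be used in turn: one fits the model and then smooths what it has missed.

For kernel smoothers this idea was studied by Hjort and Glad (1995), Glad (1998) and Fan et al.\ (2009). Yoshida and Naito (2012), hereafter YN, used the penalized spline of O'Sullivan (1986) and Eilers and Marx (1996) instead, and obtained the semiparametric penalized spline estimator (SPSE). Their main theorem gives its conditional bias and variance at a point, and a second theorem gives its asymptotic normality.

The existing proof has several layers. For a fixed parameter, YN invoke Theorem 2(a) of Claeskens et al.\ (2009). That result builds on the regression spline theory of Zhou et al.\ (1998), which uses the approximation theorem of Barrow and Smith (1978). YN then expand the SPSE to second order in the parameter and evaluate the means, variances and covariances of the terms, omitting much of the calculation. Local spline asymptotics are also treated by Huang (2003) and Cattaneo et al.\ (2020) without a penalty, and by Xiao (2019) with one. These works concern the fully nonparametric estimator.

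We replace all of these layers by a direct argument. After scaling, the penalty and the randomness of the design are together one vanishing perturbation of a well conditioned band matrix, so no theory of the unpenalized estimator is needed. The leading approximation error is locally periodic with mean zero, and the smoother removes it because $B$-splines sum to one. Finally, the SPSE is a weighted average with absolutely summable weights, so the effect of the estimated parameter can be bounded one observation at a time. No variance or covariance of a Taylor term is computed.

The individual tools are known. The geometric series for the inverse of a band matrix is the simplest form of the argument of Demko et al.\ (1984). The mean square bound for a Gram matrix is standard in series estimation (Newey (1997)). The Bernoulli form of the approximation error, and its near orthogonality to splines, are due to Barrow and Smith (1978), and enter the bias as in Zhou et al.\ (1998) and Cattaneo et al.\ (2020). Hjort and Glad (1995) already expanded a ratio of two values of the parametric fit. Our contribution is the short route through these ideas.

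Section 2 defines the SPSE and rewrites it as an average. Section 3 states the results and compares the assumptions with those of YN. Section 4 comments on the scope of the method. The Appendix contains the complete proofs.

\section{Semiparametric penalized spline estimator}

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent and identically distributed, with
$$
Y_i=f(X_i)+\varepsilon_i,\qquad E[\varepsilon_i|X_i]=0,\qquad V[\varepsilon_i|X_i]=\sigma^2(X_i),
$$
where $X_i$ has density $q$ on $[0,1]$. Put $\X=(X_1,\dots,X_n)$. Let $f(\cdot|\beta)$, $\beta\in\Theta\subseteq\mathbb R^M$, be a parametric model and $\hat\beta$ an estimator with limit $\beta_0$. Throughout we fix $x\in(0,1)$, integers $p\ge0$ and $m\ge1$, and $\gamma\in\{0,1\}$. The correction is additive for $\gamma=0$ and multiplicative for $\gamma=1$.

Write $K=K_n$. Let $N_p$ be the $B$-spline of degree $p$ with knots $0,1,\dots,p+1$, and set
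$$
B_k(u)=N_p(Ku-k+1),\qquad \B(u)=(B_{-p+1}(u),\dots,B_K(u))'.
$$
Let $Z$ have rows $\B(X_i)'$, and let $Q_m=D_m'D_m$, where $D_m$ takes $m$th differences. With smoothing parameter $\lambda_n\ge0$, the penalized spline smoother at $x$ has weights
$$
w_i=\B(x)'(Z'Z+\lambda_nQ_m)^{-1}\B(X_i),
$$
and the SPSE is
\begin{equation}\label{spse}
\hat f(x,\gamma)=f(x|\hat\beta)+f(x|\hat\beta)^\gamma\sum_{i=1}^n w_i\frac{Y_i-f(X_i|\hat\beta)}{f(X_i|\hat\beta)^\gamma}.
\end{equation}
We denote by $\hat f_0(x,\gamma)$ the same expression with $\beta_0$ in place of $\hat\beta$.

Since $Z\one=\one$ and $Q_m\one=0$, we have $Z'\one=(Z'Z+\lambda_nQ_m)\one$, and hence $\sum_iw_i=1$. Checking the two values of $\gamma$, we can therefore rewrite (\ref{spse}) as
\begin{equation}\label{avg}
\hat f(x,\gamma)=\sum_{i=1}^n w_i\{Y_i+Y_i^\gamma\,t(X_i|\hat\beta)\},\qquad
t(u|\beta)=\frac{f(x|\beta)-f(u|\beta)}{f(u|\beta)^\gamma},
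\end{equation}
with the convention $y^0=1$.

\section{Asymptotic Result}

Put $g=f(\cdot|\beta_0)$ and $r=(f-g)/g^\gamma$. The symbol $|\cdot|$ is the Euclidean norm of the entries of a vector or matrix. The letters $c,C$ denote positive constants that do not depend on $n$.

\medskip
\noindent{\bf Assumptions}
\begin{enumerate}
\item $\Theta$ is convex and contains $\beta_0$ and $\hat\beta$. On $[0,1]\times\Theta$ we have $f(u|\beta)>a>0$, and the first and second derivatives of $f(u|\beta)$ in $\beta$ are bounded.
\item $c\le q\le C$, $q$ is continuous at $x$, and $\sigma^2\le C$.
\item $f,g\in C^{p+1}[0,1]$.
\item $K\to\infty$, $K=o(n^{1/2})$ and $\lambda_n=o(n/K)$.
\item There are a constant vector $d$ and vectors $I_i=I(X_i,Y_i)$, with mean zero and finite covariance, such that
$$
\hat\beta-\beta_0=\frac1n\sum_{i=1}^nI_i+\frac dn+\delta_n,
$$
where $E[\delta_n|\X]$ and $E[|\delta_n|^2|\X]$ are $O_P(n^{-1})$. If $\gamma=1$, these two bounds also hold for $\varepsilon_i\delta_n$, uniformly in $i$, and $E[|\varepsilon_iI_i|^2|X_i]\le C$.
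\item Either (a) $E[I_i|X_i]=0$, or (b) $\partial f(\cdot|\beta)/\partial\beta$ at $\beta=\beta_0$ belongs to $C^{p+1}[0,1]$.
\end{enumerate}

Define
$$
G=\int_0^1\B\B'q\,du,\qquad G_\sigma=\int_0^1\B\B'\frac{\sigma^2q}{g^{2\gamma}}\,du.
$$
Let $P$ be the function of period 1 that equals, on $[0,1)$, the Bernoulli polynomial of degree $p+1$ divided by $(p+1)!$. For $\phi\in C^{p+1}[0,1]$ put
$$
e_\phi(u)=-K^{-(p+1)}\phi^{(p+1)}(u)P(Ku).
$$
As in YN, $b^*_\phi$ denotes any sequence of coefficient vectors with
\begin{equation}\label{bstar}
\sup_{0<u<1}|\phi(u)+e_\phi(u)-\B(u)'b_\phi^*|=o(K^{-(p+1)}).
\end{equation}
Lemma \ref{exist} constructs one. The two bias terms and the leading variance are
\begin{gather*}
b_a=g(x)^\gamma e_r(x),\qquad
b_\lambda=-\frac{\lambda_n}{n}g(x)^\gamma\B(x)'G^{-1}Q_mb_r^*,\\
V_n=\frac{g(x)^{2\gamma}}{n}\B(x)'G^{-1}G_\sigma G^{-1}\B(x).
\end{gather*}
The next three statements are numbered as in YN. The first concerns a known parameter.

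\begin{proposition}\label{fix}
Under Assumptions 1--4,
\begin{align*}
E[\hat f_0(x,\gamma)|\X]&=f(x)+b_a+b_\lambda+o_P(K^{-(p+1)})+o_P(\lambda_nK/n),\\
V[\hat f_0(x,\gamma)|\X]&=V_n+o_P(K/n).
\end{align*}
\end{proposition}

The main theorem says that estimating the parameter changes none of the leading terms.

\begin{theorem}\label{est}
Under Assumptions 1--6,
\begin{align*}
E[\hat f(x,\gamma)|\X]&=f(x)+b_a+b_\lambda+O_P(n^{-1})+o_P(K^{-(p+1)})+o_P(\lambda_nK/n),\\
V[\hat f(x,\gamma)|\X]&=V_n+o_P(K/n).
\end{align*}
The variance formula does not require Assumption 6.
\end{theorem}

\begin{theorem}\label{norm}
Let Assumptions 1--5 hold, let $\sigma^2\ge c$ near $x$, and let $E[|\varepsilon_i|^{2+\nu}|X_i]\le C$ for some $\nu>0$. If $n=O(K^{2p+3})$ and $\lambda_n^2K=O(n)$, then
$$
\frac{\hat f(x,\gamma)-f(x)-b_a-b_\lambda}{\sqrt{V[\hat f(x,\gamma)|\X]}}\xrightarrow{D}N(0,1).
$$
The two rate conditions hold in particular for $K\asymp n^{1/(2p+1)}$ and $\lambda_n=O(n^{p/(2p+1)})$.
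\end{theorem}

\noindent{\bf Remark 1}\quad
Assumptions 1--4 are the listed hypotheses of YN, with finite derivatives read as bounded, together with conditions their proof takes for granted. It needs convexity for Taylor's formula, $K\to\infty$ and a positive continuous density to apply Claeskens et al.\ (2009), and bounded $\sigma^2$ for its integral bounds. YN introduce the errors as uncorrelated, but use independence in the proofs of both theorems. Our proof of Proposition \ref{fix} needs only uncorrelated errors.

The statement of $b_a$ in YN omits the exponent $\gamma$, which is present in their proof. In Theorem \ref{norm} they require $\nu\ge2$ and write $K=O(n^{1/(2p+1)})$. We read this as an exact order, since their last step needs a lower bound on $K$, as well as a variance of exact order $K/n$.

\medskip
\noindent{\bf Remark 2}\quad
YN use Assumption 6(a) when they drop $E[I_i|\X]$ in the proof of their Theorem 1. It generally fails for a misspecified model, so we also cover 6(b), which holds for every model in their simulations. Some such condition is necessary, as the following example shows.

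Take $\gamma=0$, $p=1$, $\lambda_n=0$, $q=1$, $x=1/2$, $K\sim n^{1/3}$, $f=4$ and $\varepsilon_i=\pm1$. Let $f(u|\beta)=3+\beta\chi(u)$, $|\beta|\le2$, where $\chi=-1$ on $[0,1/2)$ and $\chi=1$ on $[1/2,1]$. Least squares gives $\hat\beta=n^{-1}\sum_i\chi(X_i)(Y_i-3)$. Assumptions 1--5 hold with $\beta_0=d=\delta_n=0$, and $b_a=b_\lambda=0$. By (\ref{avg}), the conditional bias is
$$
\Bigl\{1-\sum_iw_i\chi(X_i)\Bigr\}\frac1n\sum_i\chi(X_i).
$$
By Lemma \ref{weights}(iii) and symmetry about $1/2$, the first factor tends to 1 in probability. The bias thus has exact order $n^{-1/2}$, whereas the remainders in Theorem \ref{est} are $o_P(n^{-2/3})$.

\medskip
\noindent{\bf Remark 3}\quad
The expansion in Assumption 5 is that of YN. Their proof treats the conditional means of the terms containing $\delta_n$ as $O(n^{-2})$, which is more than we ask. They do not list the second moments in Assumption 5, but these enter their evaluation of the variance of the linear Taylor term, and cannot simply be omitted.

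For example, take $\gamma=p=1$, $\lambda_n=0$, $q=1$, $x=1/2$, $K$ even, $f=0$ and $\hat\beta=\bar Y$. Let $f(u|\beta)=1+\chi(u)(1+\beta^2)^{1/2}$, where $\chi\ge0$ is smooth, $\chi(x)=1$, and $\chi=0$ on $[0,1/4]$. With probability tending to one, $Z'Z$ is positive definite and tridiagonal with positive entries next to the diagonal. Its inverse then has no zero entry, and $w_i\ne0$ for some $X_i<1/4$. As $|\varepsilon_i|\to\infty$ with the other errors fixed, $\hat f(x,1)\sim w_i\varepsilon_i|\varepsilon_i|/n$. So the conditional variance is infinite whenever $E[|\varepsilon_iI_i|^2|X_i]=E[\varepsilon_i^4|X_i]$ is infinite.

\section{Discussion}

The proof shows where each condition acts. The rates $K=o(n^{1/2})$ and $\lambda_n=o(n/K)$ make the sampling error and the penalty small relative to the Gram matrix. Equal spacing of the knots and continuity of $q$ at $x$ make the smoother remove the periodic error $e_r$. Assumption 6 is used only to bound the explicit first term in (\ref{meandiff}) below. With that term added, the bias formula holds under Assumptions 1--5.

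The comparison of $\hat f$ with $\hat f_0$ in (\ref{l2diff}) and (\ref{meandiff}) applies to any smoother whose weights depend only on the design, sum to one and have a bounded absolute sum. The spline part of the proof, like the theorem of YN, does not cover penalties of order $n/K$ or larger.

\section*{Appendix}

We use the following textbook facts (for $B$-splines, see de Boor (2001)). The integer translates of $N_p$ are nonnegative and sum to one, so $|\B(u)|\le1$. On $[0,1)$ the $B_k$ span the splines, that is, the $C^{p-1}$ functions that are polynomials of degree at most $p$ on each cell $J_j=[(j-1)/K,j/K)$. (For $p=0$ there is no continuity condition.) On $J_j$ only $B_{j-p},\dots,B_j$ are nonzero, and they are linearly independent there. Since all cells are alike after rescaling, it follows that
\begin{equation}\label{cell}
c\sum_{k=j-p}^jb_k^2\le K\int_{J_j}(\B'b)^2du\le C\sum_{k=j-p}^jb_k^2\qquad\text{for all } b \text{ and } j.
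\end{equation}
The function $P$ is of class $C^{p-1}$, has $\int_0^1P=0$, and has leading coefficient $1/(p+1)!$ on each unit interval.

If $H_n$ are nonrandom vector or matrix functions with $|H_n(u)|\le C$, then by independence
\begin{equation}\label{lln}
E\Bigl|\frac Kn\sum_{i=1}^nH_n(X_i)-K\int_0^1H_nq\,du\Bigr|^2\le\frac{CK^2}{n}\to0.
\end{equation}
Let $k_x$ be the index of the cell containing $x$, and put
$$
A=KG,\qquad \hat A=\frac Kn(Z'Z+\lambda_nQ_m),\qquad v=A^{-1}\B(x),\qquad \hat v=\hat A^{-1}\B(x).
$$
Thus $w_i=(K/n)\hat v'\B(X_i)$. We write $S\phi=\sum_iw_i\phi(X_i)$.

\begin{lemma}\label{weights}
On an event determined by $\X$ whose probability tends to one, $\hat A$ is invertible and the following hold.
\begin{enumerate}
\item[(i)] $|v_k|+|\hat v_k|\le C\theta^{|k-k_x|}$ for a constant $\theta<1$, and $\sum_k|\hat v_k-v_k|=o_P(1)$.
\item[(ii)] $\max_i|w_i|\le CK/n$ and $\sum_i|w_i|\le C$.
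\item[(iii)] If $\phi_n$ are nonrandom and uniformly bounded, then $S\phi_n=v'\mu+o_P(1)$, where the vector $\mu=K\int_0^1\B\phi_nq\,du$ has bounded entries.
\end{enumerate}
\end{lemma}

\begin{proof}
Summing (\ref{cell}) over $j$ shows that the eigenvalues of $A$ lie in $[c,C]$. The operator norm of $Q_m$ is at most $4^m$. Hence (\ref{lln}) with $H_n=\B\B'$, together with $\lambda_nK/n\to0$, gives $\hat A-A=o_P(1)$ in operator norm. With probability tending to one, both matrices therefore have their eigenvalues in a fixed interval $[c_1,c_2]$ with $0<c_1<c_2$. We work on this event from now on.

Let $H$ be either matrix. Its entries vanish at distance greater than $\ell=\max(p,m)$ from the diagonal. In the series
$$
H^{-1}=c_2^{-1}\sum_{s\ge0}(\mathrm{Id}-H/c_2)^s,
$$
the $(j,k)$ entry of the $s$th power is at most $(1-c_1/c_2)^s$ in absolute value, and is zero if $s\ell<|j-k|$. So $|(H^{-1})_{jk}|\le C\theta^{|j-k|}$ with $\theta=(1-c_1/c_2)^{1/\ell}$, which gives the first bound in (i). Moreover $|\hat v-v|=|\hat A^{-1}(A-\hat A)v|=o_P(1)$, so
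$$
\sum_k|\hat v_k-v_k|\le\sum_{j\in\mathbb Z}\min\{|\hat v-v|,C\theta^{|j|}\}=o_P(1).
$$

The first bound in (ii) follows from (i). For the second, $\hat A$ is a band matrix with bounded entries, so
$$
\sum_i|w_i|\le\sum_k|\hat v_k|\frac Kn\sum_iB_k(X_i)=\sum_k|\hat v_k|(\hat A\one)_k\le C.
$$
In (iii), the entries of $\mu$ are bounded because $\int B_k\le1/K$. By (\ref{lln}) with $H_n=\B\phi_n$ we have $S\phi_n=\hat v'\mu+o_P(1)$, and (i) lets us replace $\hat v$ by $v$.
\end{proof}

\begin{lemma}\label{exist}
For every $\phi\in C^{p+1}[0,1]$ there is a sequence $b_\phi^*$ satisfying (\ref{bstar}).
\end{lemma}

\begin{proof}
For $z\in[0,1]$ let $T_z$ be the Taylor polynomial of $\phi$ at $z$ of degree $p+1$, and put
$$
s_z(u)=T_z(u)-K^{-(p+1)}\phi^{(p+1)}(z)P(Ku).
$$
The terms of degree $p+1$ cancel on each cell, so $s_z$ is a spline, say $s_z=\B'b(z)$. Since $\phi^{(p+1)}$ is uniformly continuous, $s_z(u)=\phi(u)+e_\phi(u)+o(K^{-(p+1)})$ uniformly over $|u-z|\le(p+1)/K$.

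Choose $z_k\in[0,1]$ in the support of $B_k$, and let $b_k(z_k)$ be the $k$th entry of $b_\phi^*$. If $B_k(z)\ne0$, then $s_{z_k}-s_z=o(K^{-(p+1)})$ on the cell containing $z$, so $b_k(z_k)-b_k(z)=o(K^{-(p+1)})$ by (\ref{cell}). Hence $\B(z)'b_\phi^*=s_z(z)+o(K^{-(p+1)})$ uniformly in $z$, and $s_z(z)=\phi(z)+e_\phi(z)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{fix}]
We first show that for every $\phi\in C^{p+1}[0,1]$ and every $b_\phi^*$ satisfying (\ref{bstar}),
\begin{equation}\label{bias}
S\phi=\phi(x)+e_\phi(x)-\frac{\lambda_nK}{n}\{v'Q_mb_\phi^*+o_P(1)\}+o_P(K^{-(p+1)}).
\end{equation}
The definition of $\hat A$ gives the exact identity
$$
S(\B'b_\phi^*)=\hat v'\Bigl(\hat A-\frac{\lambda_nK}{n}Q_m\Bigr)b_\phi^*=\B(x)'b_\phi^*-\frac{\lambda_nK}{n}\hat v'Q_mb_\phi^*.
$$
By (\ref{cell}), the entries of $b_\phi^*$, and hence those of $Q_mb_\phi^*$, are bounded. So Lemma \ref{weights}(i) gives $v'Q_mb_\phi^*=O(1)$ and $(\hat v-v)'Q_mb_\phi^*=o_P(1)$. By (\ref{bstar}) and Lemma \ref{weights}(ii), we may replace $\B'b_\phi^*$ by $\phi+e_\phi$ on both sides, with an error $o(K^{-(p+1)})$.

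It remains to see that $Se_\phi=o_P(K^{-(p+1)})$. Apply Lemma \ref{weights}(iii) to $\phi_n(u)=\phi^{(p+1)}(u)P(Ku)$. For fixed $j$ and $k=k_x+j$, the support of $B_k$ shrinks to the interior point $x$, so
$$
\mu_k=\int_0^{p+1}N_p(\tau)P(\tau)\,(\phi^{(p+1)}q)\Bigl(\frac{\tau+k-1}{K}\Bigr)d\tau
\to(\phi^{(p+1)}q)(x)\int_0^{p+1}N_pP\,d\tau.
$$
The limit is zero, because
$$
\int_0^{p+1}N_pP\,d\tau=\int_0^1P(\tau)\sum_{l=0}^pN_p(\tau+l)\,d\tau=\int_0^1P\,d\tau=0.
$$
Since $|v_k\mu_k|\le C\theta^{|j|}$, dominated convergence gives $v'\mu\to0$. This proves (\ref{bias}).

Now write
$$
\hat f_0(x,\gamma)=g(x)+g(x)^\gamma Sr+U_n,\qquad U_n=g(x)^\gamma\sum_i\frac{w_i\varepsilon_i}{g(X_i)^\gamma}.
$$
As $E[U_n|\X]=0$ and $Kv=G^{-1}\B(x)$, the expectation formula is (\ref{bias}) with $\phi=r$. The matrix $KG_\sigma$ has bounded operator norm by (\ref{cell}). Thus (\ref{lln}) and Lemma \ref{weights}(i) give
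\begin{align*}
V[U_n|\X]&=g(x)^{2\gamma}\frac Kn\,\hat v'\Bigl\{\frac Kn\sum_i\B(X_i)\B(X_i)'\frac{\sigma^2(X_i)}{g(X_i)^{2\gamma}}\Bigr\}\hat v\\
&=g(x)^{2\gamma}\frac Kn\{v'KG_\sigma v+o_P(1)\}=V_n+o_P(K/n),
\end{align*}
and $V_n=O(K/n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{est}]
Put $\Delta=\hat\beta-\beta_0$ and $\|W\|=E[|W|^2|\X]^{1/2}$. Assumption 5 and Markov's inequality give $\|\Delta\|=O_P(n^{-1/2})$. We claim that, uniformly in $i$,
\begin{equation}\label{mom}
\|Y_i^\gamma\Delta\|=O_P(n^{-1/2}),\qquad E[Y_i^\gamma\Delta|\X]=f(X_i)^\gamma E[\Delta|\X]+O_P(n^{-1}).
\end{equation}
Only $\gamma=1$ needs proof, and then only the term $\varepsilon_i\Delta$. Write $\Delta=\Delta_i+I_i/n+\delta_n$. Given $\X$, the vector $\Delta_i$ is independent of $\varepsilon_i$, so $\varepsilon_i\Delta_i$ has conditional mean zero and norm $\sigma(X_i)\|\Delta_i\|$. This norm is $O_P(n^{-1/2})$ uniformly in $i$, because $\max_i\|I_i\|^2\le\sum_i\|I_i\|^2=O_P(n)$. The terms $\varepsilon_iI_i/n$ and $\varepsilon_i\delta_n$ are covered by Assumption 5, and (\ref{mom}) follows.

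Let $\dot t(u)$ be the gradient of $t(u|\beta)$ at $\beta_0$. By Assumption 1, uniformly in $u$,
\begin{equation}\label{taylor}
|t(u|\hat\beta)-t(u|\beta_0)|\le C|\Delta|,\qquad
|t(u|\hat\beta)-t(u|\beta_0)-\dot t(u)'\Delta|\le C|\Delta|^2.
\end{equation}
For $\gamma=0$ this is Taylor's formula. For $\gamma=1$, apply that formula to the increments $\alpha_1$ of $f(x|\beta)$ and $\alpha_2$ of $1/f(u|\beta)$, and note that the increment of $t$ is $\alpha_1/f(u|\hat\beta)+g(x)\alpha_2=\alpha_1/g(u)+g(x)\alpha_2+\alpha_1\alpha_2$.

By (\ref{avg}),
$$
R_n:=\hat f(x,\gamma)-\hat f_0(x,\gamma)=\sum_iw_iY_i^\gamma\{t(X_i|\hat\beta)-t(X_i|\beta_0)\}.
$$
The triangle inequality, (\ref{mom}), (\ref{taylor}) and Lemma \ref{weights}(ii) give
\begin{equation}\label{l2diff}
\|R_n\|\le C\sum_i|w_i|\,\|Y_i^\gamma\Delta\|=O_P(n^{-1/2}).
\end{equation}
The conditional standard deviations of $\hat f$ and $\hat f_0$ differ by at most $\|R_n\|$, and that of $\hat f_0$ is $O_P(\sqrt{K/n})$. So the variances differ by $O_P(\sqrt K/n)=o_P(K/n)$, which proves the variance formula.

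For the expectation, use the second bound in (\ref{taylor}). Its remainder contributes at most $C\sum_i|w_i|\,\|Y_i^\gamma\Delta\|\,\|\Delta\|=O_P(n^{-1})$, by the Cauchy--Schwarz inequality. Hence (\ref{mom}) gives
\begin{equation}\label{meandiff}
E[R_n|\X]=(S\psi)'E[\Delta|\X]+O_P(n^{-1}),\qquad \psi=f^\gamma\dot t.
\end{equation}
Under Assumption 6(a), $E[\Delta|\X]=O_P(n^{-1})$ and $S\psi$ is bounded. Under 6(b), the components of $\psi$ are in $C^{p+1}[0,1]$, and $\psi(x)=0$ because $t(x|\beta)=0$ for all $\beta$. Then Lemma \ref{exist} and (\ref{bias}) give $S\psi=O_P(K^{-(p+1)}+\lambda_nK/n)$, while $E[\Delta|\X]=o_P(1)$. In both cases (\ref{meandiff}) lies within the stated remainders, and Proposition \ref{fix} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{norm}]
We have $v'\B(x)=\B(x)'A^{-1}\B(x)\ge c$, since $|\B(x)|^2\ge1/(p+1)$. For large $n$, (\ref{cell}) therefore gives
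$$
v'KG_\sigma v\ge cK\int_{J_{k_x}}(v'\B)^2du\ge c\{v'\B(x)\}^2\ge c.
$$
Thus $V_n\asymp K/n$, and both $V[\hat f(x,\gamma)|\X]$ and $V[U_n|\X]$ equal $V_n\{1+o_P(1)\}$. The rate conditions say that $K^{-(p+1)}$ and $\lambda_nK/n$ are $O(\sqrt{K/n})$. So Proposition \ref{fix} and (\ref{l2diff}) give
$$
\hat f(x,\gamma)-f(x)-b_a-b_\lambda=U_n+o_P(\sqrt{K/n}).
$$
Given $\X$, $U_n$ is a sum of independent centred variables. By Lemma \ref{weights}(ii), with probability tending to one its Lyapunov ratio is at most
$$
C(n/K)^{1+\nu/2}\max_i|w_i|^{1+\nu}\sum_i|w_i|\le C(K/n)^{\nu/2}\to0.
$$
By Lyapunov's theorem, the conditional distribution function of $U_n/V[U_n|\X]^{1/2}$ converges in probability, at each point, to that of $N(0,1)$. Taking expectations and applying Slutsky's lemma finishes the proof.
\end{proof}

\noindent{\bf References}
\smallskip

{\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
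Barrow, D.L. and Smith, P.W. (1978). Asymptotic properties of best $L_2[0,1]$ approximation by splines with variable knots. {\it Quart. Appl. Math.} {\bf 36}, 293--304.

Cattaneo, M.D., Farrell, M.H. and Feng, Y. (2020). Large sample properties of partitioning-based series estimators. {\it Ann. Statist.} {\bf 48}, 1718--1741.

Claeskens, G., Krivobokova, T. and Opsomer, J.D. (2009). Asymptotic properties of penalized spline estimators. {\it Biometrika} {\bf 96}, 529--544.

de Boor, C. (2001). {\it A Practical Guide to Splines}. Springer-Verlag.

Demko, S., Moss, W.F. and Smith, P.W. (1984). Decay rates for inverses of band matrices. {\it Math. Comp.} {\bf 43}, 491--499.

Eilers, P.H.C. and Marx, B.D. (1996). Flexible smoothing with $B$-splines and penalties. {\it Statist. Sci.} {\bf 11}, 89--121.

Fan, J., Wu, Y. and Feng, Y. (2009). Local quasi-likelihood with a parametric guide. {\it Ann. Statist.} {\bf 37}, 4153--4183.

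Glad, I.K. (1998). Parametrically guided non-parametric regression. {\it Scand. J. Statist.} {\bf 25}, 649--668.

Hjort, N.L. and Glad, I.K. (1995). Nonparametric density estimation with a parametric start. {\it Ann. Statist.} {\bf 23}, 882--904.

Huang, J.Z. (2003). Local asymptotics for polynomial spline regression. {\it Ann. Statist.} {\bf 31}, 1600--1635.

Newey, W.K. (1997). Convergence rates and asymptotic normality for series estimators. {\it J. Econometrics} {\bf 79}, 147--168.

O'Sullivan, F. (1986). A statistical perspective on ill-posed inverse problems. {\it Statist. Sci.} {\bf 1}, 502--527.

Xiao, L. (2019). Asymptotic theory of penalized splines. {\it Electron. J. Statist.} {\bf 13}, 747--794.

Yoshida, T. and Naito, K. (2012). Semiparametric penalized spline regression. arXiv:1202.3483.

Zhou, S., Shen, X. and Wolfe, D.A. (1998). Local asymptotics for regression splines and confidence regions. {\it Ann. Statist.} {\bf 26}, 1760--1782.
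\par}

\end{document}
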